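\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\T}{\mathsf T}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Jac}{Jac}

\begin{document}

\title[Scaling limit of the affine regions of ReLU networks]{The Scaling Limit of the Affine Regions of Deep Gaussian ReLU Networks}
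\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limiting number and shape of the affine regions of a Gaussian ReLU network of width $n\to\infty$ and depth $L=e^{o(n)}$, for every limit $\tau\in[0,\infty]$ of $L/n$. The input dimension $d$ is fixed, and the biases after the first layer are zero. Divided by $(n\min\{L,n\})^d$, the number of regions converges in law, and the limit is deterministic exactly when $\tau=0$. The empirical measure of the rescaled regions converges to a mixture of typical cells of Poisson hyperplane tessellations. For $\tau=0$ the tessellation is isotropic, so that in two dimensions the proportion of triangles tends to $2-\pi^2/6$. For $\tau>0$ the mixing measure is random. We identify it through an explicit matrix diffusion with a singular drift at time zero, which is the joint limit of the hidden representations of finitely many inputs and of their derivatives.
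\end{abstract}

\maketitle

\section{Introduction}

A ReLU network cuts its input space into polyhedra on which the output is affine. How many of these \emph{affine regions} does a random network have, and what do they look like? We answer both questions by limit theorems for wide Gaussian networks, with no restriction on the limiting ratio of depth to width.

Our first result is a limit law for the number of regions in every fixed input dimension. Our second result constructs the diffusion that governs this limit. The third gives the joint limit of the positions, sizes, shapes and combinatorial types of the regions. If the depth is small compared with the width, the regions have the statistics of an isotropic Poisson hyperplane tessellation. Otherwise they follow a mixture of anisotropic tessellations, and the mixture itself varies from one network to the next.

The maximal number of regions grows exponentially with depth \cite{MPCB}. For random networks, Hanin and Rolnick \cite{HR1,HR2} bound the expected density of regions by a multiple of $N^d$, where $N$ is the number of neurons. They also suggest, without proof, that depth shows in the fluctuations of the count rather than in its mean \cite[Section 2.2]{HR2}. Kogan, Jananthan and Kepner \cite{KJK} compute the leading expected count for scalar input. Closest to this paper, \"Ozkan and Hirsch \cite{OH} express the expected size of the kink set of a finite network through a random conditional covariance matrix of the gradients. They show that this matrix becomes deterministic at fixed depth, and that hidden switches are visible in the output. Growing depth, fluctuations, and the number of regions for $d\ge2$ are left open there. On the shape of regions, \cite{Fan,GB} bound the average number of faces.

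A separate literature treats depth proportional to width. Hanin and Nica \cite{HN} find log-normal limits for gradients at one input. Li, Nica and Roy \cite{LNR} obtain a covariance diffusion for several inputs when the activation is deformed toward the identity as the width grows. For the unmodified ReLU, the angle between two inputs collapses like $3\pi/\ell$ at infinite width \cite{HDR}. Li and Nica \cite{LN} derive a scalar stochastic equation, singular at time zero, for the rescaled angle of one pair. Their equation is one coordinate of our system.

Our starting point is the conditional covariance matrix of \cite{OH}. At depth comparable to width it is a random Riemannian metric on the input space, and the region count averages a functional of this metric over all inputs. Its law at one input does not determine the answer. The tangent spaces at two inputs become orthogonal in the early layers, but finite-width noise correlates them again. At the same time they are decorrelated by the few neurons in each layer that still separate the two inputs. Both effects act on the depth scale $n$. We therefore follow any number of inputs together with their tangent spaces, and we prove that the limiting system has a unique solution from its singular initial state.

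Section~\ref{sec:results} states the theorems, Section~\ref{sec:overview} outlines the argument, and Section~\ref{sec:discussion} discusses its scope. The appendices contain the complete proofs.

\section{Model and main results}\label{sec:results}

Fix $d\ge1$. For $x\in\R^{d+1}$ put
\[
h_0(x)=x,\qquad z_\ell(x)=W_\ell h_{\ell-1}(x),\qquad h_\ell(x)=z_\ell(x)_+,\qquad f(x)=\langle a,h_L(x)\rangle .
\]
All hidden layers have width $n$, and the entries of $a$ and the $W_\ell$ are independent standard Gaussians. Changing the variance of a layer does not change the regions, so this includes the initialization of He et al.\ \cite{He}. By homogeneity we take inputs on the unit sphere $\Sd$, and $|D|$ denotes spherical volume.

A network on $\R^d$ whose first layer has weight variance $\gamma_1$ and Gaussian biases of variance $\beta_1$ is obtained by mapping $y\in\R^d$ to the direction of $(\sqrt{\beta_1},\sqrt{\gamma_1}\,y)$. Thus $\R^d$ becomes a hemisphere. In the same way, the model covers any fixed $d$-dimensional affine slice, not through the origin, of a bias-free network with arbitrary input dimension.

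Throughout, $n\to\infty$ and $L=L(n)\ge1$ satisfies
\begin{equation}\label{eq:regime}
L/n\to\tau\in[0,\infty],\qquad \log L=o(n).
\end{equation}
Put $N=nL$ and $M=n\min\{L,n\}$. We write $\Rightarrow$ for convergence in law.

\subsection{The number of regions}
An affine region is a connected component of the set of points of $\Sd$ near which $f$ is linear. Let $\mathsf R_n(D)$ be the number of affine regions that meet $D$.

\begin{theorem}[Limit law of the region count]\label{thm:count}
Under \eqref{eq:regime}, there is a random variable $Z_\tau\in(0,\infty)$, given by \eqref{eq:Z} below, such that
\[
M^{-d}\,\mathsf R_n(D)\Rightarrow |D|\,Z_\tau ,
\]
jointly for any finitely many open sets $D\subseteq\Sd$ with $|\partial D|=0$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $Z_0=2/(d!\,|\Sd|)$.
\item For $0<\tau<\infty$, $\E Z_\tau=Z_0\max\{1,\tau\}^d$ and $\E Z_\tau^2\ge e^{d^2\tau/3}(\E Z_\tau)^2$.
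\item $\E Z_\infty=\infty$. If $d=1$, then $e^{-2/t}\le\Pp(\pi Z_\infty\le t)\le e^{-1/t}$ for $t>0$.
\end{enumerate}
In particular, the limit is deterministic if and only if $L=o(n)$.
\end{theorem}

\subsection{The limiting diffusion}
For $x\in\Sd$, fix a linear isometry $O_x:\R^d\to x^\perp$ and define
\[
p_\ell(x)=\frac{h_\ell(x)}{\|h_\ell(x)\|},\qquad v_\ell(x)=\mathrm Dp_\ell(x)\,O_x,\qquad \Gamma^n_\ell(x)=v_\ell(x)^\T v_\ell(x).
\]
For fixed $x$ and $\ell=O(n)$, these are defined and $\Gamma^n_\ell(x)$ is invertible outside an event of exponentially small probability. The matrix $\Gamma_\ell^n(x)$ is the conditional gradient covariance of \cite{OH} for layer $\ell+1$, divided by the conditional variance.

Fix $m\ge1$ and put $q=m-1+md$. Regard a matrix $X$ in the cone $\Pos_q$ of positive definite matrices as the Gram matrix of vectors $y_2-y_1,\dots,y_m-y_1$ and of the $d$ columns of each of $m$ matrices $v^1,\dots,v^m$. Then
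\[
\begin{aligned}
\Delta_{ij}&=\|y_i-y_j\|^2\quad(i<j),&\qquad E_{ij}&=(v^i)^\T(y_i-y_j)\quad(i\ne j),\\
F_{ij}&=(v^i)^\T v^j\quad(i<j),&\Gamma^i&=(v^i)^\T v^i
\end{aligned}
\]
are linear coordinates for $X$. Let $X_*$ be the point with $\Delta_{ij}=1$, $E_{ij}=0$, $F_{ij}=0$ and $\Gamma^i=I_d$. Let $b$ be the vector field with components
\begin{equation}\label{eq:b}
\begin{aligned}
b_{\Delta_{ij}}&=2\Delta_{ij}-2\Delta_{ij}^{3/2},&\qquad b_{E_{ij}}&=(1-3\Delta_{ij}^{1/2})E_{ij},\\
b_{F_{ij}}&=-3\Delta_{ij}^{1/2}F_{ij}+3\Delta_{ij}^{-1/2}E_{ij}E_{ji}^\T,& b_{\Gamma^i}&=0 .
\end{aligned}
\end{equation}
Let $\beta$ and the entries of the $q\times q$ matrix $B$ be independent Brownian motions, and consider
\begin{equation}\label{eq:sde}
\dd X_s=\Big(\frac{b(X_s)}s+2X_s\Big)\dd s+X_s^{1/2}(\dd B_s+\dd B_s^\T)X_s^{1/2}+2X_s\dd\beta_s .
\end{equation}
A \emph{solution} is a continuous adapted process in $\Pos_q$ with $X_0=X_*$ that satisfies \eqref{eq:sde} on $[s_0,\infty)$ for every $s_0>0$.

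\begin{theorem}[Limit of representations and tangent spaces]\label{thm:sde}
Equation \eqref{eq:sde} has a pathwise unique strong solution. Let $x_1,\dots,x_m\in\Sd$ satisfy $x_i\ne\pm x_j$ for $i\ne j$. Let $X^n_\ell$ be the Gram matrix obtained from $y_i=\ell\,p_\ell(x_i)/(3\pi)$ and $v^i=v_\ell(x_i)$. Then $X^n_{\lfloor ns\rfloor}\Rightarrow X_s$, locally uniformly in $s\in(0,\infty)$. The components $\Gamma^1,\dots,\Gamma^m$ converge locally uniformly on $[0,\infty)$.
\end{theorem}

The limit does not depend on the inputs. Hence the laws of $(\Gamma^1,\dots,\Gamma^m)$ are exchangeable and consistent in $m$. By de Finetti's theorem, there is a random probability measure
\[
\cM=\lim_{m\to\infty}\frac1m\sum_{i\le m}\delta_{\Gamma^i}\quad\text{on }C([0,\infty),\Pos_d)
\]
given which the paths $\Gamma^i$ are independent with law $\cM$. Each single path solves
\begin{equation}\label{eq:one}
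\dd\Gamma_s=2\Gamma_s\dd s+\Gamma_s^{1/2}(\dd \tilde B_s+\dd \tilde B_s^\T)\Gamma_s^{1/2}+2\Gamma_s\dd\beta_s,\qquad\Gamma_0=I_d,
\end{equation}
where $\tilde B$ is a $d\times d$ Brownian matrix independent of $\beta$.

\subsection{The shape of the regions}
Put $\nu_0=\delta_0$. For $\tau>0$, let $\nu_\tau$ be Lebesgue measure on $[0,\tau)$ divided by $\min\{\tau,1\}$. Given a path $\Gamma$, take a Poisson process of pairs $(t,g)\in\R\times\R^d$ with intensity
\[
\frac{\dd t}{\sqrt{2\pi}}\int \mathcal N(0,\Gamma_s)(\mathrm dg)\,\nu_\tau(\mathrm ds).
\]
The hyperplanes $\{w:t+\langle g,w\rangle=0\}$ form a stationary tessellation $\mathcal T_{\tau,\Gamma}$ of $\R^d$. For $\tau=\infty$, its local finiteness is proved below. Its cell intensity equals its vertex intensity \cite[Section 10.3]{SW}, which is
\[
\lambda_\tau(\Gamma)=\frac1{d!\,(2\pi)^{d/2}}\int\E_G\big|\det(\Gamma_{s_1}^{1/2}G_1,\dots,\Gamma_{s_d}^{1/2}G_d)\big|\,\nu_\tau^{\otimes d}(\mathrm ds),
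\]
with independent $G_i\sim \mathcal N(0,I_d)$. Let $\mathbb Q_{\tau,\Gamma}$ be the law of its typical cell. The limit in Theorem~\ref{thm:count} is
\begin{equation}\label{eq:Z}
Z_\tau=\int\lambda_\tau(\Gamma)\,\cM(\mathrm d\Gamma).
\end{equation}

An \emph{activation region} is a nonempty set of inputs obtained by prescribing a strict sign for every hidden preactivation. With probability tending to one, these are exactly the affine regions (Lemma~\ref{lem:geometry}). If $x$ lies in the activation region $C$, its magnified image is
\[
C^x=\{w\in\R^d:\ x+O_xw/M\text{ lies in the closed cone over }C\}.
\]
Let $\cK$ be the space of $d$-dimensional polytopes up to congruence. Convergence in $\cK$ means Hausdorff convergence with eventually the same combinatorial type. We add an isolated point that represents unbounded or undefined sets.

\begin{theorem}[Limit of the empirical measure of regions]\label{thm:shape}
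Under \eqref{eq:regime}, for every bounded continuous $\varphi:\Sd\times\cK\to\R$,
\[
\begin{aligned}
\Xi_n(\varphi)&:=\frac1{M^d}\sum_C\frac1{|C|}\int_C\varphi(x,C^x)\dd x\\
&\Rightarrow\ \Xi^\tau(\varphi):=\iiint\varphi(x,K)\,\mathbb Q_{\tau,\Gamma}(\mathrm dK)\,\lambda_\tau(\Gamma)\,\cM(\mathrm d\Gamma)\dd x,
\end{aligned}
\]
where the sum runs over the activation regions.
\end{theorem}

By linearity, the convergence is joint over finitely many $\varphi$. The two extreme regimes have explicit consequences.

\begin{corollary}\label{cor:explicit}
\textup{(i)} If $L=o(n)$, the empirical distribution of the magnified regions converges in probability to the law of the typical cell of an isotropic Poisson hyperplane tessellation. For $d=2$, the proportion of triangles tends to $2-\pi^2/6$.

\textup{(ii)} If $d=1$ and $\tau=\infty$, then $n^2$ times the length of the region containing a fixed input converges in law to $\pi\mathbf e_0(\mathbf e_1+\mathbf e_2)$, where the $\mathbf e_i$ are independent standard exponentials.
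\end{corollary}

\section{Finite-network proof overview}\label{sec:overview}

\subsection{Propagation through the layers}
Let $\cF_\ell$ be generated by the first $\ell$ layers. Given $\cF_\ell$, the matrix $X^n_{\ell+1}$ is a smooth function of an average of $n$ independent terms. Their mean produces the drift $b/\ell$, and their fluctuations produce the other terms of \eqref{eq:sde}. The early layers drive every configuration to $X_*$. Near $X_*$ the singular drift is contracting, which gives both tightness and uniqueness at time zero.

The paths $\Gamma^i$ do not form a closed system. For $d=1$, for example,
\[
\mathrm d\langle\Gamma^i,\Gamma^j\rangle=4(\Gamma^i\Gamma^j+F_{ij}^2)\dd s,
\]
and the drift of $F_{ij}$ involves $\Delta_{ij}$ and $E_{ij}$. This is how distances of order $1/n$ between hidden representations enter the law of the region count.

\subsection{From single regions to all regions}
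For a neuron $u=(\ell,j)$, put
\[
\zeta_u(x)=\langle W_{\ell,j},p_{\ell-1}(x)\rangle,\qquad \nabla\zeta_u(x)=v_{\ell-1}(x)^\T W_{\ell,j},
\]
where $W_{\ell,j}$ is the $j$th row of $W_\ell$. Given $\cF_{\ell-1}$, these are independent with laws $\mathcal N(0,1)$ and $\mathcal N(0,\Gamma^n_{\ell-1}(x))$. The neurons with $|\zeta_u(x)|=O(1/M)$ form a Poisson process in the limit, and they cut out the region containing $x$. The number of regions is the integral of the reciprocal volume of this region. Very small regions cause no loss of mass, because a sign-symmetry bound on the expected count matches the mean of the limit exactly.

\subsection{Depth beyond the width}
For $\tau=\infty$ the limit has infinite mean, so this comparison fails. We show that late layers create many vertices only if the sum of all the weights is atypically negative. Removing that event leaves a first moment that decays exponentially in $\ell/n$. The device is in the spirit of change-of-measure arguments for directed polymers \cite{Lac}.

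\section{Discussion and limitations}\label{sec:discussion}

The theorems give a precise form to the suggestion of \cite{HR2}. For $\tau<\infty$, the limit of $\mathsf R_n(\Sd)/N^d$ has mean $2/d!$, as for one hidden layer, while its law depends on $\tau$. The fluctuation is global: the same factor $Z_\tau$ multiplies the count in every part of the input space.

For $\tau>0$, the law of $Z_\tau$ is characterized by \eqref{eq:sde}, but we have no closed form for it. The input dimension is fixed, the widths are equal, and no rates are proved. The model of \cite{OH} has positive bias variance in every layer. Such biases change the covariance recursion, and our theorems do not cover them. We make no claim about trained networks.

\appendix
\section*{Appendices}

Constants $c,C$ may change from line to line and do not depend on $n$ or on the layer index.

\section{Proof of Theorems \ref{thm:count} and \ref{thm:shape}: number and shape}

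We state four inputs, deduce the theorems from them and from Theorem~\ref{thm:sde}, and then prove the two lemmas. Theorem~\ref{thm:sde} and the two propositions are proved in the later appendices.

For a mask $g\in\{0,1\}^N$, replace the ReLU of each neuron $u$ by multiplication by $g_u$. This gives linear maps $z_u^g$, $h_\ell^g$ and $f^g$. By induction over the layers, the activation regions are the nonempty sets
\[
C_g=\{x\in\Sd:(2g_u-1)z_u^g(x)>0\text{ for all }u\}.
\]
The \emph{truncation} at $\ell$ is the network formed by the first $\ell$ layers.

\begin{lemma}[Finite geometry]\label{lem:geometry}
The expected number of activation regions is at most $s(N)=2\sum_{k\le d}\binom{N-1}k$. Under \eqref{eq:regime}, the following hold on an event $\mathcal G_n$ with $\Pp(\mathcal G_n)\to1$. In every truncation, the closures of the activation regions cover $\Sd$. The mask $g$ of each region has at least $n/3$ ones in every layer, and any $d+1$ of its forms $z_u^g$ are linearly independent. The activation regions of the full network are its affine regions.
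\end{lemma}

\begin{lemma}[Mean vertex intensity]\label{lem:mean}
If $\Gamma$ solves \eqref{eq:one}, then for all $s_1,\dots,s_d\ge0$,
\[
\E\big|\det(\Gamma_{s_1}^{1/2}G_1,\dots,\Gamma_{s_d}^{1/2}G_d)\big|=2(2\pi)^{d/2}/|\Sd| .
\]
\end{lemma}

The \emph{zero cell} of a tessellation is the cell containing the origin.

\begin{proposition}[Regions through fixed inputs]\label{prop:local}
Let $\tau<\infty$, and let $x_1,\dots,x_m$ be as in Theorem~\ref{thm:sde}. Then $(C^{x_1},\dots,C^{x_m})\Rightarrow(K_1,\dots,K_m)$ in $\cK^m$. Given $\Gamma^1,\dots,\Gamma^m$, the $K_i$ are independent, and $K_i$ is the zero cell of $\mathcal T_{\tau,\Gamma^i}$.
\end{proposition}

\begin{proposition}[Late layers]\label{prop:late}
Let $T\ge1$ and $L\ge\lfloor Tn\rfloor$. Let $\mathsf A_{n,T}$ count the activation regions that are not activation regions of the truncation at $\lfloor Tn\rfloor$. Under \eqref{eq:regime}, for $\delta>0$,
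\[
\limsup_n\Pp(\mathsf A_{n,T}>\delta n^{2d})\le C(1+\delta^{-1})e^{-cT},
\]
where $c,C>0$ depend only on $d$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
First let $\tau<\infty$. Put $H_n(x)=1/(M^d|C|)$ if $x$ lies in the activation region $C$, and $H_n(x)=0$ if it lies in none. Then
\[
\Xi_n(\varphi)=\int_{\Sd}\varphi(x,C^x)H_n(x)\dd x .
\]
We have $H_n(x)\vol(C^x)\to1$, uniformly over regions whose magnified diameter is bounded. Thus Proposition~\ref{prop:local} also gives $H_n(x_i)\Rightarrow1/\vol K_i$, jointly with the cells. The zero cell $K$ is the volume-weighted typical cell \cite[Theorem 10.4.1]{SW}, that is,
\begin{equation}\label{eq:zero}
\E\big[\varphi(x,K)/\vol K\mid\Gamma\big]=\lambda_\tau(\Gamma)\int\varphi(x,\cdot)\dd\mathbb Q_{\tau,\Gamma}.
\end{equation}
By rotation invariance, the law of $H_n(x)$ does not depend on $x$. Lemmas~\ref{lem:geometry} and~\ref{lem:mean} therefore give
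\[
\limsup_n\E H_n(x)\le\lim_n\frac{s(N)}{M^d|\Sd|}=\frac{2\max\{1,\tau\}^d}{d!\,|\Sd|}=\E\lambda_\tau(\Gamma)=\E\frac1{\vol K}.
\]
Together with convergence in law, this shows that the nonnegative variables $H_n(x)$ are uniformly integrable.

Replace $H_n$ by $\min\{H_n,A\}$ in $\Xi_n(\varphi)$. The result is uniformly bounded, and its $m$th moment is an integral over $(x_1,\dots,x_m)$. By Proposition~\ref{prop:local}, dominated convergence and the definition of $\cM$, this moment converges to the $m$th moment of
\[
\iint\E\big[\varphi(x,K)\min\{1/\vol K,A\}\mid\Gamma\big]\,\cM(\mathrm d\Gamma)\dd x .
\]
So the truncated variables converge in law. As $A\to\infty$, the truncation errors tend to zero in $L^1$ on both sides, uniformly in $n$. With \eqref{eq:zero}, this proves the theorem for $\tau<\infty$.

Now let $\tau=\infty$. For $T\ge1$, the variables $Z_T$ increase to $Z_\infty$. Apply Proposition~\ref{prop:late} with depth $\lfloor T'n\rfloor$, where $T'>T$, and use the case just proved with $\varphi=1$. This gives
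\[
\Pp(|\Sd|Z_{T'}>t+1)\le\Pp(|\Sd|Z_T\ge t)+2Ce^{-cT}.
\]
Letting $T'$, then $t$, then $T$ tend to infinity shows that $Z_\infty<\infty$ almost surely. Hence $\lambda_\infty(\Gamma)<\infty$ for $\cM$-almost every $\Gamma$. Restricting $s_1,\dots,s_{d-1}$ to $[0,1]$ in the definition of $\lambda_\infty$ shows that $\int_0^\infty\E_G\|\Gamma_s^{1/2}G\|\dd s<\infty$. So $\mathcal T_{\infty,\Gamma}$ is locally finite.

Couple the $\mathcal T_{T,\Gamma}$ so that hyperplanes are added as $T$ grows. Their zero cells decrease and eventually equal that of $\mathcal T_{\infty,\Gamma}$. By \eqref{eq:zero} and dominated convergence, $\Xi^T(\varphi)\to\Xi^\infty(\varphi)$ almost surely. On $\mathcal G_n$, each region of the truncation at $\lfloor Tn\rfloor$ either survives or contains a region counted by $\mathsf A_{n,T}$. Truncating the network therefore changes $\Xi_n(\varphi)$ by at most $2\|\varphi\|_\infty\mathsf A_{n,T}/n^{2d}$. Proposition~\ref{prop:late} completes the proof.
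\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $\varphi_\pm:\Sd\to[0,1]$ be continuous, with $\varphi_-\le\1_D$ and $\varphi_+=1$ near $\overline D$. Let $\psi_A:\cK\to[0,1]$ be continuous, equal to zero for diameter at most $A$, and equal to one for diameter at least $2A$ and at the isolated point. On $\mathcal G_n$, for large $n$,
\[
\Xi_n(\varphi_-)\le M^{-d}\mathsf R_n(D)\le\Xi_n(\varphi_+)+\Xi_n(\psi_A).
\]
We have $\Xi^\tau(\varphi_\pm)=Z_\tau\int\varphi_\pm$, and $\Xi^\tau(\psi_A)\to0$ as $A\to\infty$. Since $|\partial D|=0$, the joint convergence follows. Positivity of $Z_\tau$ is clear from \eqref{eq:Z}. Lemma~\ref{lem:mean} gives (i) and the means in (ii) and (iii).

For the second moment, It\^o's formula shows that $e^{-2\beta_s}\Gamma_s$ solves \eqref{eq:one} with only the $\tilde B$ term. It is therefore independent of $\beta$. By Lemma~\ref{lem:mean}, for every $m$ and $i\le m$,
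\[
\E[\lambda_\tau(\Gamma^i)\mid\beta]=\frac{\E Z_\tau}{\tau^d}\int_{[0,\tau]^d}\frac{\exp(\sum_k\beta_{s_k})}{\E\exp(\sum_k\beta_{s_k})}\dd s .
\]
The coefficients of \eqref{eq:one} grow linearly, so $\lambda_\tau(\Gamma^i)\in L^2$. Hence $\E Z_\tau^2$ is the limit of the second moments of $m^{-1}\sum_i\lambda_\tau(\Gamma^i)$. Conditioning on $\beta$ and using Jensen's inequality twice gives
\[
\frac{\E Z_\tau^2}{(\E Z_\tau)^2}\ge\frac1{\tau^{2d}}\iint\exp\Big(\sum_{k,l}\min\{s_k,s'_l\}\Big)\dd s\dd s'\ge e^{d^2\tau/3}.
\]

Finally, let $d=1$. Then $\lambda_\infty(\Gamma)=\pi^{-1}\int_0^\infty\Gamma_s^{1/2}\dd s$. By \eqref{eq:sde},
\begin{equation}\label{eq:speed}
\mathrm d(\Gamma^i)^{1/2}=(\Gamma^i)^{1/2}\big(e_i^\T\dd B\,e_i+\dd\beta\big)
\end{equation}
for adapted unit vectors $e_i$. Thus $V^m=m^{-1}\sum_i(\Gamma^i)^{1/2}$ is a positive martingale. Its logarithm has quadratic variation rate $1+\sum_{i,j}w_iw_j\langle e_i,e_j\rangle^2\in[1,2]$, where $w_i=(\Gamma^i)^{1/2}/(mV^m)$. Dufresne's identity \cite{Duf} states that $\int_0^\infty e^{\beta_t-t/2}\dd t$ has the law of $2/\mathbf e_0$. A time change therefore places $\int_0^\infty V^m_s\dd s$ stochastically between $1/\mathbf e_0$ and $2/\mathbf e_0$. This integral converges to $\pi Z_\infty$ as $m\to\infty$, which proves (iii).
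\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
For $\tau=0$ only $\Gamma_0=I_d$ enters, so $\Xi_n(\varphi)/\Xi_n(1)$ has the stated deterministic limit. The indicator of triangles is continuous on $\cK$, and its mean for the isotropic typical cell is $2-\pi^2/6$ by Miles \cite{Miles}.

For (ii), take $\varphi(K)=\psi(\vol K)\vol K$ with $\psi$ continuous and compactly supported. Then $\Xi_n(\varphi)=\int\psi(\vol C^x)\dd x+o(1)$ is bounded. Taking expectations shows that $\vol C^x$ converges in law to the length of the zero cell, which is $(\mathbf e_1+\mathbf e_2)/\lambda_\infty(\Gamma)$. By \eqref{eq:speed} and Dufresne's identity, $\pi\lambda_\infty(\Gamma)$ has the law of $1/\mathbf e_0$.
\end{proof}

\subsection{Proof of auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
We adapt the sign argument of Wendel \cite{Wen}. Fix $g$. Negating the incoming and outgoing weights of a neuron $u$ preserves the law of the weights, negates $z_u^g$, and fixes every other masked form. So all $2^N$ strict sign patterns of $(z_u^g)_u$ have the same probability of being attained. By Schl\"afli's bound, $N$ linear forms on $\R^{d+1}$ attain at most $s(N)$ such patterns. Hence $\Pp(C_g\ne\varnothing)\le2^{-N}s(N)$, and summing over $g$ proves the first claim.

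Apply this bound to the truncation at each $\ell\le L$, summing only over masks with fewer than $n/3$ ones in layer $\ell$. By Hoeffding's inequality, the probability that any such region exists is at most $Ls(N)e^{-n/18}\to0$.

Let $n\ge3(d+1)$, and fix a mask with at least $n/3$ ones per layer. If $h^g_{\ell-1}$ is injective, then given $\cF_{\ell-1}$ the forms of layer $\ell$ are independent nondegenerate Gaussian vectors in $\R^{d+1}$. Almost surely they are in general position together with the earlier forms, and $h^g_\ell$ is injective. By induction, general position holds in every layer. No preactivation vanishes identically on a region of the preceding truncation, so the closures of the regions cover $\Sd$.

The last claim is the visibility argument of \cite{OH}. Two different masks without an empty layer have different sets of active input--output paths, and different paths carry different monomials in the weights. So their maps $f^g$ almost surely differ, and $f$ is not linear near any boundary point of a region.
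\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
If $Q$ has $k$ orthonormal columns, then $Q^\T\Gamma Q$ satisfies the $k\times k$ version of \eqref{eq:one}. By It\^o's formula, $\frac12\log\det(Q^\T\Gamma Q)$ is a Brownian motion with variance $k(k+1)$ and drift $-k(k+1)/2$. So $\det(Q^\T\Gamma_sQ)^{1/2}$ is a martingale.

Order the times as $0=s_0\le s_1\le\dots\le s_d$, and put $g_i=\Gamma_{s_i}^{1/2}G_i$. Suppose that $s_{j+1}=\dots=s_d=s$, which holds for $j=d-1$. Integrating out $G_{j+1},\dots,G_d$ leaves a constant multiple of
\[
\|g_1\wedge\dots\wedge g_j\|\,\det(Q^\T\Gamma_sQ)^{1/2},
\]
where $Q$ is an orthonormal basis of $\{g_1,\dots,g_j\}^\perp$. By the martingale property, lowering $s$ to $s_j$ does not change the expectation. Iterating moves all times to zero. There the expectation is $\prod_{i\le d}\E\chi_i=2(2\pi)^{d/2}/|\Sd|$, where $\chi_i$ is a chi variable with $i$ degrees of freedom.
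\end{proof}

\section{Proof of Theorem \ref{thm:sde}: the limiting diffusion}\label{app:sde}

For states $X$ we use the Euclidean norm of the coordinates $(\Delta,E,F,\Gamma)$. In matrix entries, the noise in \eqref{eq:sde} has covariance
\[
\mathsf a(X)_{ij,kl}=2(X_{ik}X_{jl}+X_{il}X_{jk})+4X_{ij}X_{kl}.
\]
The proof uses three lemmas.

\begin{lemma}[Early layers]\label{lem:early}
For fixed $\ell\ge1$, $X^n_\ell$ converges in probability to a deterministic matrix $\bar X_\ell$ with $\Gamma^i=I_d$ and $\Delta_{ij}>0$. Moreover, $\bar X_\ell\to X_*$ as $\ell\to\infty$.
\end{lemma}

\begin{lemma}[One layer]\label{lem:step}
There are events $\mathcal A_\ell\in\cF_{\ell+1}$ such that, with $I_\ell=(X^n_{\ell+1}-X^n_\ell)\1_{\mathcal A_\ell}$,
\[
\begin{gathered}
\Pp(\mathcal A_\ell^c\mid\cF_\ell)=O(n^{-3}),\qquad \|I_\ell\|=O(\ell^{-1}+n^{-1/3}),\\
\E[I_\ell\mid\cF_\ell]=\frac{b(X^n_\ell)}\ell+\frac{2X^n_\ell+o(1)}n+O(\ell^{-2}),\qquad
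\Cov(I_\ell\mid\cF_\ell)=\frac{\mathsf a(X^n_\ell)+o(1)}n
\end{gathered}
\]
as $\min\{\ell,n\}\to\infty$, uniformly for $X^n_\ell$ in compact subsets of $\Pos_q$.
\end{lemma}

\begin{lemma}[The singular drift]\label{lem:drift}
We have $b(X_*)=0$, and there is a closed ball $\mathcal B\subset\Pos_q$ around $X_*$ such that
\begin{equation}\label{eq:monotone}
\langle X-X',b(X)-b(X')\rangle\le0\qquad(X,X'\in\mathcal B).
\end{equation}
Started at any time $s_0>0$ from any point of $\Pos_q$, equation \eqref{eq:sde} has a unique strong solution, which stays in $\Pos_q$ for all time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sde}]
\emph{Uniqueness.} Let $X,X'$ be solutions with the same noise, and let $\varsigma>0$ be the first time that one of them leaves $\mathcal B$. Put $\phi(s)=\E\|X_{s\wedge\varsigma}-X'_{s\wedge\varsigma}\|^2$. The nonsingular coefficients are Lipschitz on $\mathcal B$. So It\^o's formula and \eqref{eq:monotone} give
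\[
\phi(s)\le\phi(s_0)+C\int_{s_0}^s\phi(t)\dd t ,
\]
with $C$ independent of $s_0$. Since $\phi(s_0)\to0$ as $s_0\to0$, Gronwall's inequality gives $\phi=0$. After time $\varsigma$, the solutions agree by Lemma~\ref{lem:drift}.

\emph{Control near time zero.} By Lemma~\ref{lem:early}, we can choose $\ell_n\to\infty$, with $\ell_n=o(n)$, so slowly that $\max_{\ell\le\ell_n}\|X^n_\ell-\bar X_\ell\|\to0$ in probability. Put $X^n(s)=X^n_{\max\{\ell_n,\lfloor ns\rfloor\}}$. Then $X^n(0)\to X_*$ in probability, and it suffices to prove $X^n\Rightarrow X$ locally uniformly on $[0,\infty)$.

While the state lies in a compact subset of $\Pos_q$, the probability that some $\mathcal A_\ell$ fails within $O(n)$ steps tends to zero. We freeze the process just before the first failure. If $\ell\ge\ell_n$ and $X^n_\ell\in\mathcal B$, then Lemma~\ref{lem:step} and \eqref{eq:monotone} give
\[
\E\big[\|X^n_\ell+I_\ell-X_*\|^2\mid\cF_\ell\big]\le\|X^n_\ell-X_*\|^2+C(\ell^{-2}+n^{-1}).
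\]
For $\delta$ smaller than the radius of $\mathcal B$, optional stopping yields
\begin{equation}\label{eq:entrance}
\limsup_n\Pp\Big(\sup_{s\le s_0}\|X^n(s)-X_*\|>\delta\Big)\le Cs_0/\delta^2 .
\end{equation}

\emph{Convergence.} We use the diffusion approximation theorem \cite[Theorem 7.4.1]{EK}, localized to compact sets. It gives convergence in law to the solution of a well-posed equation if the initial values converge, the jumps vanish, and the cumulative conditional means and covariances approach the integrals of the coefficients. On $[s_0,T]$, Lemma~\ref{lem:step} verifies the last two conditions. Lemma~\ref{lem:drift} gives well-posedness and removes the localization.

Apply this along subsequences, conditionally on $X^n(s_0)\in\mathcal B$, and combine it with \eqref{eq:entrance}. It follows that $(X^n)$ is tight. Every limit is continuous, starts at $X_*$, stays in $\Pos_q$, and solves the martingale problem of \eqref{eq:sde} on $(0,\infty)$. The bracket $\int\mathsf a(X_s)\dd s$ of its martingale part is finite near zero. By the martingale representation theorem, the limit is therefore a solution on an extended probability space. By the Yamada--Watanabe theorem, in the general form of \cite{Kur}, weak existence and pathwise uniqueness imply that the solution is unique in law and is a function of $(B,\beta)$. This identifies all subsequential limits.
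\end{proof}

\subsection{Proof of auxiliary results}

We first describe one layer. Condition on $\cF_\ell$, and write $p^i=p_\ell(x_i)$, $v^i=v_\ell(x_i)$ and $\epsilon=3\pi/\ell$. For a row $w$ of $W_{\ell+1}$, put $\xi_i=\langle w,p^i\rangle$ and
\[
\mathsf y=\sqrt2\,\Big((\xi_1)_+,\ \Big(\frac{(\xi_i)_+-(\xi_1)_+}\epsilon\Big)_{i\ge2},\ \big(\1\{\xi_i>0\}(v^i)^\T w\big)_{i\ge1}\Big)\in\R^{1+q}.
\]
All moments of $\mathsf y$ are bounded when $X^n_\ell$ is bounded. Let $Y$ be the average of $\mathsf y\mathsf y^\T$ over the $n$ rows, and let $\bar Y$ be its conditional mean. Then $Y$ is the Gram matrix of corresponding vectors $U$ and $P_i$ and matrices $V^i$. With $P_1=0$ and $U^i=U+\epsilon P_i$, the next layer has
\[
\hat p^i=\frac{U^i}{\|U^i\|},\qquad \hat v^i=\frac{(I-\hat p^i(\hat p^i)^\T)V^i}{\|U^i\|}.
\]
Moreover,
\[
\frac{\hat p^i-\hat p^1}\epsilon=\frac{P_i}{\|U^i\|}-\frac{2\langle U,P_i\rangle+\epsilon\|P_i\|^2}{\|U^i\|\,\|U\|\,(\|U^i\|+\|U\|)}\,U .
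\]
So the Gram matrix of these differences and the $\hat v^i$ is a function $\Phi(\epsilon,Y)$. It is smooth, also at $\epsilon=0$, wherever all $\|U^i\|$ are positive. The matrix $X^n_{\ell+1}$ is obtained from it by multiplying $\Delta$ by $(1+1/\ell)^2$ and $E$ by $1+1/\ell$.

At $Y=\bar Y$ we have $\|U^i\|=1$, $(V^i)^\T U^i=0$ and $(V^i)^\T V^i=\Gamma^i$, because $(v^i)^\T w$ is independent of $\xi_i$. Let $\theta$ be the angle between $p^i$ and $p^j$, and put $e_{ij}=-(v^i)^\T p^j=\epsilon E_{ij}$. The arc-cosine formula for $2\E(\xi_i)_+(\xi_j)_+$ \cite{CS}, and its derivatives along $v^i$ and $v^j$, give the following update at $Y=\bar Y$:
\begin{equation}\label{eq:meanfield}
\begin{gathered}
\cos\hat\theta=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi,\qquad \hat e_{ij}=\Big(1-\frac\theta\pi\Big)e_{ij},\\
\hat F_{ij}=\Big(1-\frac\theta\pi\Big)F_{ij}+\frac{e_{ij}e_{ji}^\T}{\pi\sin\theta},\qquad\hat\Gamma^i=\Gamma^i .
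\end{gathered}
\end{equation}
These formulas do not involve $\epsilon$, and they also apply to the first layer.

\begin{proof}[Proof of Lemma~\ref{lem:early}]
The law of large numbers and induction give convergence to the iterates of \eqref{eq:meanfield}. The angles $\theta_\ell$ are positive and decrease to zero, and
\[
\theta_{\ell+1}=\theta_\ell-\theta_\ell^2/(3\pi)+O(\theta_\ell^3).
\]
Thus $1/\theta_{\ell+1}-1/\theta_\ell\to1/(3\pi)$, which gives $\Delta_{ij}\to1$. Now $1-\theta_\ell/\pi=1-(3+o(1))/\ell$, so $e_{ij}=O(\ell^{-5/2})$ and $E_{ij}\to0$. The recursion for $F_{ij}$ has the same contraction factor and a forcing term $O(\ell^{-4})$. Hence $F_{ij}\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\mathcal A_\ell=\{\|Y-\bar Y\|\le n^{-1/3}\}$. Its probability bound follows from Markov's inequality with a high moment. Since $2-2\cos\theta=\epsilon^2\Delta_{ij}$, we have $\theta/\pi=3\Delta_{ij}^{1/2}/\ell+O(\ell^{-3})$. Inserting this in \eqref{eq:meanfield} and rescaling shows that $Y=\bar Y$ produces the increment $b(X)/\ell+O(\ell^{-2})$, where $X=X^n_\ell$. The bound on $\|I_\ell\|$ follows.

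Expand $\Phi(\epsilon,Y)$ to second order around $\bar Y$ on $\mathcal A_\ell$. The remainder has expectation $O(n^{-3/2})$. The coefficients of $1/n$ in the mean and covariance are continuous functions of $\epsilon$, $\bar Y$ and $\Cov(\mathsf y\mathsf y^\T)$.

As $\epsilon\to0$, the signs of the $\xi_i$ agree with probability $1-O(\epsilon)$. The inner products of $p^1$ with $(p^i-p^1)/\epsilon$ and with the columns of $v^i$ are $O(\epsilon)$. Hence, up to $o(1)$, we may compute these coefficients with $\epsilon=0$ and
\[
\mathsf y=\sqrt2\,\1\{\xi>0\}(\xi,\eta),\qquad \xi\sim \mathcal N(0,1),\ \ \eta\sim \mathcal N(0,X)\ \text{ independent}.
\]
In block form,
\[
\Phi(0,Y)=Y_{11}/Y_{00}-Y_{10}Y_{01}/Y_{00}^2,\qquad \bar Y=\operatorname{diag}(1,X).
\]
We have $\Var Y_{00}=5/n$, $\Cov(Y_{00},Y_{11})=X/n$ and $\E Y_{10}Y_{01}=2X/n$. The second-order term therefore has mean $(5-1-2)X/n=2X/n$. The linear term is the average of $2\cdot\1\{\xi>0\}(\eta\eta^\T-\xi^2X)$, which has covariance $\mathsf a(X)/n$.
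\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The field $b$ neither depends on nor moves the coordinates $\Gamma^i$. In the coordinates $(\Delta,E,F)$, its Jacobian at $X_*$ is diagonal with entries $-1,-2,-3$. This gives \eqref{eq:monotone}.

For $s\ge s_0$, the coefficients are locally Lipschitz on $\Pos_q$. It remains to show that $\tr X$ stays finite and $\det X$ stays positive. The drift of $\tr X=\sum_{i\ge2}\Delta_{1i}+\sum_i\tr\Gamma^i$ is at most $(2+2/s)\tr X$, so the trace does not explode. By It\^o's formula, $\log\det X$ is a Brownian motion with constant coefficients plus $\int s^{-1}\tr(X^{-1}b(X))\dd s$. It therefore suffices to show that
\begin{equation}\label{eq:logdet}
\tr(X^{-1}b(X))\ge-C\sqrt{\tr X}.
\end{equation}

Write $b(X)=JX+XJ+\tilde b(X)$, where $J$ projects onto the first $m-1$ coordinates. The first two summands are the terms $2\Delta_{ij}$ and $E_{ij}$ of \eqref{eq:b}, and they contribute $2(m-1)$ to the trace. Realize $X$ by vectors with $y_1=0$. To $c=(c_2,\dots,c_m,c^1,\dots,c^m)\in\R^q$ associate the functional
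\[
\mu(\phi)=\sum_{i\ge2}c_i\big(\phi(y_i)-\phi(y_1)\big)+\sum_i\mathrm D\phi(y_i)v^ic^i ,
\]
which annihilates constants. We have $c^\T Xc=-\frac12(\mu\otimes\mu)\|y-y'\|^2$. Differentiating $\|y-y'\|^3$ and comparing with \eqref{eq:b} gives
\[
c^\T\tilde b(X)c=(\mu\otimes\mu)\|y-y'\|^3 .
\]
For $r,r'\in[-A,A]$,
\[
|r-r'|^3=3\int_{-A}^A|r-t|\,|r'-t|\dd t-2A^3-6Arr',
\]
and the integral is a positive semidefinite kernel. Take $r=\langle w,y\rangle$ and $r'=\langle w,y'\rangle$, and approximate the derivatives in $\mu$ by differences. This gives
\[
(\mu\otimes\mu)|\langle w,y-y'\rangle|^3\ge-6\max_i|\langle w,y_i\rangle|\;\mu(\langle w,\cdot\rangle)^2 .
\]
Average over a standard Gaussian $w$, for which $\mu(\langle w,\cdot\rangle)\sim \mathcal N(0,c^\T Xc)$. The Cauchy--Schwarz inequality gives $\tilde b(X)\succeq-C\sqrt{\tr X}\,X$, and \eqref{eq:logdet} follows.
\end{proof}

\section{Proof of Proposition \ref{prop:local}: regions through fixed inputs}

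Number the neurons $u=1,\dots,N$ layer by layer. For $u$ in layer $\ell$, put $G_u(x)=\Gamma^n_{\ell-1}(x)^{-1/2}\nabla\zeta_u(x)$. Given the rows of the earlier neurons, $(\zeta_u(x),G_u(x))$ is standard Gaussian in $\R^{d+1}$. On the exponentially unlikely event that this pair is undefined, we replace it by fresh Gaussians. Define
\[
\Pi^n_i=\sum_u\delta_{(u/N,\ M\zeta_u(x_i),\ G_u(x_i))}.
\]

\begin{lemma}[Nearly vanishing neurons]\label{lem:poisson}
Let $\tau<\infty$. Jointly with the paths $\Gamma^n_{\lfloor n\cdot\rfloor}(x_i)$ on $[0,\tau]$, the $\Pi^n_i$ converge in law to Poisson processes on $[0,1]\times\R\times\R^d$ with intensity
\[
\max\{1,\tau\}\dd s\,\frac{\dd t}{\sqrt{2\pi}}\,\mathcal N(0,I_d)(\mathrm dG).
\]
The limits are independent of each other and of these paths.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $x=x_i$, let $g$ be its mask, and put $r_\ell=O_x^\T\nabla\log\|h_\ell\|(x)$. The linear form $z_u^g$ agrees near $x$ with $\|h_{\ell-1}\|\zeta_u$. Dividing it by its value at $x$ gives the exact description
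\begin{equation}\label{eq:cell}
C^x=\Big\{w:\ 1+\frac{\langle r_{\ell-1},w\rangle}M+\frac{\langle\nabla\zeta_u(x),w\rangle}{M\zeta_u(x)}\ge0\ \text{ for all }u=(\ell,j)\Big\}.
\end{equation}

By Theorem~\ref{thm:sde}, $\max_{\ell\le L}\|\Gamma^n_\ell(x)\|$ is tight. Given $\cF_{\ell-1}$ and $\xi=W_\ell p_{\ell-1}(x)$, the increment $r_\ell-r_{\ell-1}$ is centered Gaussian with covariance $\Gamma^n_{\ell-1}(x)/\|\xi_+\|^2$. Outside an exponentially unlikely event, $\|\xi_+\|^2\ge n/4$ in every layer. Since $r_0=0$ and $L=O(n)$, Doob's inequality shows that $\max_\ell\|r_\ell\|$ is tight. The middle term in \eqref{eq:cell} therefore vanishes uniformly on bounded sets.

Fix $\rho$ and $\Lambda$. Suppose that all $\Gamma^n_\ell(x)$ have operator norm at most $\Lambda^2$ and that $\rho\max_\ell\|r_\ell\|<M/2$. A constraint in \eqref{eq:cell} can then cut the ball of radius $\rho$ only if $M|\zeta_u|\le2\rho\Lambda\|G_u\|$. The expected number of such neurons with $M|\zeta_u|>A$ is at most
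\[
(N/M)\,\E\big(2\rho\Lambda\|G\|-A\big)_+ ,
\]
which tends to zero as $A\to\infty$, uniformly in $n$.

By Lemma~\ref{lem:poisson} and Theorem~\ref{thm:sde}, the finitely many remaining constraints converge, jointly in $i$. An atom $(s,t,G)$ gives the hyperplane $t+\langle(\Gamma^i_{\tau s})^{1/2}G,w\rangle=0$, and these hyperplanes form $\mathcal T_{\tau,\Gamma^i}$. Almost surely they are in general position and the zero cell is bounded. The zero cell, including its combinatorial type, is then stable under small perturbations of the hyperplanes. Letting $A\to\infty$, and then $\Lambda,\rho\to\infty$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Since $N/M\to\max\{1,\tau\}$, the deterministic compensator of each $\Pi^n_i$ converges to the stated intensity. Let $\theta_\ell$ be the angle between $p_\ell(x_i)$ and $p_\ell(x_j)$. The proof of Theorem~\ref{thm:sde} shows that $\max_{\ell<L}((\ell+1)\sin\theta_\ell)^{-1}$ is tight. For a neuron in layer $\ell$,
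\[
\Pp\big(M|\zeta_u(x_i)|\le A,\ M|\zeta_u(x_j)|\le A\mid\cF_{\ell-1}\big)\le\frac{A^2}{M^2\sin\theta_{\ell-1}} .
\]
The sum over all neurons is $O(NL/M^2)=O(1/n)$ in probability. So, asymptotically, no neuron contributes to two of the processes in a bounded window, and we may treat them as one adapted array with marks $i$. An adapted array of uniformly rare events whose compensator converges in probability to a deterministic diffuse measure converges to the Poisson process with that intensity \cite{DR}. Hence the limits $\Pi_i$ are independent Poisson processes. If $\tau=0$, the paths on $[0,\tau]$ are deterministic, and we are done.

Let $\tau>0$, and take a subsequential limit of $(X^n,\Pi_1^n,\dots,\Pi^n_m)$. Assign time $\tau s$ to an atom $(s,t,G)$. The compensated counts of the $\Pi^n_i$ in bounded windows, and the localized martingale part of $X^n$, are $L^2$-bounded martingales for the same filtration $(\cF_\ell)$. Their limits are thus martingales for the filtration generated by $X$ and the $\Pi_i$ together.

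After an independent extension, $X$ therefore solves \eqref{eq:sde} with Brownian motions $(B,\beta)$ of a filtration in which the $\Pi_i$ have their deterministic compensators. A Brownian motion and a Poisson point process with respect to a common filtration are independent \cite[Theorem II.6.3]{IW}. By Theorem~\ref{thm:sde}, $X$ is a function of $(B,\beta)$, so it is independent of the $\Pi_i$.
\end{proof}

\section{Proof of Proposition \ref{prop:late}: late layers}

On $\mathcal G_n$, every region is a spherical polytope, and exactly $d$ of its forms vanish at each vertex. For a set $U$ of $d$ neurons, let $N_U$ count the pairs consisting of a region and a vertex of it at which the forms of $U$ vanish. For $r\ge2$, put
\[
S_r=\frac1n\sum_{i,j}W_{r,ij},\qquad \omega_r=e^{\kappa S_r/\sqrt n},\qquad \Omega_\ell=\prod_{r=2}^\ell\omega_r ,
\]
and set $\omega_1=1$.

\begin{lemma}[Weighted Kac--Rice bound]\label{lem:tilt}
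There are $\kappa\in(0,1)$ and $C$, depending only on $d$, such that for large $n$ and every $U$ whose last layer is $\ell$,
\[
\E[\Omega_\ell N_U\1_{\mathcal G_n}]\le Ce^{-\kappa\ell/(10n)} .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:late}]
On $\mathcal G_n$, a region counted by $\mathsf A_{n,T}$ has a facet, and hence a vertex, on which a form from a layer beyond $Tn$ vanishes. So $\mathsf A_{n,T}\le\sum_UN_U$, where the sum is over sets whose last layer exceeds $Tn$.

The $S_r$ are independent standard Gaussians. Thus $\kappa^{-1}\log\Omega_\ell$ is a Brownian motion sampled at the times $(\ell-1)/n$, and the event
\[
\mathcal H=\{\Omega_\ell\ge e^{-\kappa\ell/(20n)}\text{ for all }\ell>Tn\}
\]
has probability at least $1-Ce^{-cT}$. At most $n(n\ell)^{d-1}$ sets $U$ have last layer $\ell$. By Lemma~\ref{lem:tilt},
\[
\E[\mathsf A_{n,T}\1_{\mathcal G_n\cap\mathcal H}]\le Cn^d\sum_{\ell>Tn}\ell^{d-1}e^{-\kappa\ell/(20n)}\le Cn^{2d}e^{-cT}.
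\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
\emph{Reduction to one input.} Near a vertex counted by $N_U$, the map $\zeta_U=(\zeta_u)_{u\in U}$ sends the region diffeomorphically onto a neighborhood of zero in an orthant. By a change of variables, on $\mathcal G_n$,
\[
N_U\le\liminf_{\epsilon\to0}\epsilon^{-d}\int_{\Sd}\1\{\|\zeta_U(x)\|_\infty\le\epsilon\}\,|\det\nabla\zeta_U(x)|\,\1_{\mathcal L(x)}\dd x .
\]
Here $\mathcal L(x)$ is the event that each layer up to $\ell$ has at least $n/3$ active neurons at $x$. By Fatou's lemma, it suffices to show for fixed $x$ and $\epsilon\le1$ that
\begin{equation}\label{eq:onepoint}
\E\big[\Omega_\ell\,\1\{\|\zeta_U\|_\infty\le\epsilon\}\,|\det\nabla\zeta_U|\,\1_{\mathcal L(x)}\big]\le C\epsilon^de^{-\kappa\ell/(10n)} .
\end{equation}

\emph{Factorization over layers.} Let $U_r$ be the part of $U$ in layers up to $r$, and let $H_r\subseteq\R^d$ be the orthogonal complement of the corresponding gradients. Put
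\[
\Lambda_r=\Big\|\bigwedge_{u\in U_r}\nabla\zeta_u\Big\|\;\Jac(v_r|_{H_r}),
\]
where $\Jac$ is the factor by which a linear map scales volume. Then $\Lambda_0=1$ and $\Lambda_\ell=|\det\nabla\zeta_U|$.

Fix $r\le\ell$ and condition on $\cF_{r-1}$, on the event that the earlier layers have at least $n/3$ active neurons. Let $k=\dim H_{r-1}\ge1$, and let $Q$ be an orthonormal basis of $v_{r-1}H_{r-1}\subseteq p_{r-1}^\perp$. Then $\xi=W_rp_{r-1}$ and $\eta=W_rQ$ are independent standard Gaussian arrays. Let $K$ be the number of positive entries of $\xi$. We have
\[
v_r=\mathsf PW_rv_{r-1}/\|\xi_+\| ,
\]
where $\mathsf P$ projects onto the $(K-1)$-dimensional space of vectors that are supported on these entries and orthogonal to $\xi_+$. Put $J_r=\1\{K\ge n/3\}\Lambda_r/\Lambda_{r-1}$.

\emph{Exceptional layers.} Suppose that layer $r$ contains $t\ge0$ neurons of $U$. Splitting $H_{r-1}$ into $H_r$ and its complement, and taking the determinant of the resulting block triangular map, gives
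\[
J_r\le\1\{K\ge n/3\}\,\big(\|\eta\|/\|\xi_+\|\big)^{k-t}\prod_{(r,j)\in U}\|\eta_j\| ,
\]
where $\eta_j$ is the $j$th row of $\eta$. Condition on the $t$ values $\xi_j\in[-\epsilon,\epsilon]$. The right side and $\omega_r$ still have bounded moments of every fixed order, because at least $n/3-d$ other entries of $\xi$ are positive. Hence the conditional expectation of $J_r\omega_r$, restricted to the event that these $t$ values lie in $[-\epsilon,\epsilon]$, is at most $C\epsilon^t$. We use this bound for $r=1$ and for the layers that meet $U$.

\emph{The other layers.} Here
\[
J_r=\1\{K\ge n/3\}\det(\eta^\T\mathsf P\eta)^{1/2}/\|\xi_+\|^k .
\]
Given $\xi$, the square root of the determinant is distributed as a product of independent variables $\chi_{K-1},\dots,\chi_{K-k}$. Given the signs of $\xi$, the norm $\|\xi_+\|$ is a $\chi_K$ variable, independent of the direction of $\xi_+$ and of the negative entries. The formula for chi moments gives
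\[
\E\chi_K^{-k}\prod_{i=1}^k\E\chi_{K-i}=1,\qquad \E\chi_K^{1-k}/\E\chi_K^{-k}=\E\chi_{K-k}.
\]
Therefore $\E J_r\le1$, and for $K\ge n/3$,
\[
\begin{aligned}
\E\Big[J_r\sum_j\xi_j\,\Big|\,K\Big]&=\sqrt{\frac2\pi}\Big(K\frac{\E\chi_{K-k}}{\E\chi_K}-(n-K)\Big)\\
&=\sqrt{\frac2\pi}\Big(2K-n-\frac k2+O(n^{-1})\Big).
\end{aligned}
\]
Thus $\E[J_r\sum_j\xi_j]\to-k/\sqrt{2\pi}<-1/3$.

Put $\alpha_r=n^{-1/2}\sum_jp_{r,j}\ge0$. Negating the components of all rows of $W_r$ orthogonal to $p_{r-1}$ preserves both their law and $J_r$. Hence
\[
\E[J_rS_r]=\alpha_{r-1}n^{-1/2}\,\E\Big[J_r\sum_j\xi_j\Big].
\]
Using $e^y\le1+y+y^2e^{|y|}$ and the bounded moments of $J_r$, we obtain for $\kappa\le1$ and large $n$
\[
\E[J_r\omega_r\mid\cF_{r-1}]\le1-\frac{\kappa\alpha_{r-1}}{3n}+\frac{C_0\kappa^2}n .
\]
Fix $\kappa\in(0,1)$ with $C_0\kappa\le1/24$. The right side is at most $1-\kappa/(8n)$ if $\alpha_{r-1}\ge1/2$, and it is always at most $1+1/n$.

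Finally, $\alpha_r=\sum_j(\xi_j)_+/(\sqrt n\,\|\xi_+\|)$ concentrates at $\pi^{-1/2}>1/2$, so the event $\alpha_r<1/2$ has conditional probability at most $e^{-cn}$. With $\varpi_r=1+\1\{\alpha_r<1/2\}$, the Cauchy--Schwarz inequality gives, for large $n$,
\[
\E[J_r\omega_r\varpi_r\mid\cF_{r-1}]\le e^{-\kappa/(10n)}\varpi_{r-1}.
\]
Condition successively on the layers, using $1\le\varpi_r\le2$. The at most $d+1$ exceptional layers contribute $C\epsilon^d$ in total, and every other layer contributes $e^{-\kappa/(10n)}$. This proves \eqref{eq:onepoint}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CS} Y. Cho and L. K. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{Duf} D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scand. Actuar. J.}, 39--79, 1990.
\bibitem{DR} R. Durrett and S. I. Resnick. Functional limit theorems for dependent variables. \emph{Ann. Probab.} 6:829--846, 1978.
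\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{Fan} F.-L. Fan et al. Deep ReLU networks have surprisingly simple polytopes. arXiv:2305.09145, 2023.
\bibitem{GB} B. B. Gaines and J. Bi. Characterizing the discrete geometry of ReLU networks. arXiv:2606.07728, 2026.
\bibitem{HN} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376:287--322, 2020.
\bibitem{HR1} B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. \emph{ICML}, 2019.
\bibitem{HR2} B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. \emph{NeurIPS}, 2019.
\bibitem{HDR} S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
\bibitem{He} K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers. \emph{ICCV}, 2015.
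\bibitem{IW} N. Ikeda and S. Watanabe. \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed. North-Holland, 1989.
\bibitem{KJK} J. Kogan, H. Jananthan and J. Kepner. Complexity of one-dimensional ReLU DNNs. arXiv:2512.08091, 2025.
\bibitem{Kur} T. G. Kurtz. The Yamada--Watanabe--Engelbert theorem for general stochastic equations and inequalities. \emph{Electron. J. Probab.} 12:951--965, 2007.
\bibitem{Lac} H. Lacoin. New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$. \emph{Comm. Math. Phys.} 294:471--503, 2010.
\bibitem{LN} M. B. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{LNR} M. B. Li, M. Nica and D. M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. \emph{NeurIPS}, 2022.
\bibitem{Miles} R. E. Miles. Random polygons determined by random lines in a plane. \emph{Proc. Natl. Acad. Sci. USA} 52:901--907, 1964.
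\bibitem{MPCB} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. \emph{NeurIPS}, 2014.
\bibitem{OH} R. \"Ozkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas. arXiv:2609.32695, 2026.
\bibitem{SW} R. Schneider and W. Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.
\bibitem{Wen} J. G. Wendel. A problem in geometric probability. \emph{Math. Scand.} 11:109--111, 1962.
\end{thebibliography}

\end{document}
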